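# The worst-case performance of centroid linkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Centroid linkage is the version of average-linkage clustering that repeatedly merges the two clusters whose means are closest. Measure a clustering by the largest diameter of its clusters. Dasgupta and Long showed that in $\ell_1$ the $k$-clustering found by this heuristic can cost $\log k$ times the optimum, and asked whether this is the worst case. We show that, when the dimension and the number of points are unrestricted, the worst-case factor is $\Theta(k^2/\log k)$ in $\ell_1$ and $\ell_\infty$, and that no norm has a larger order. In $\ell_p$, for fixed $2<p<\infty$, it is $\Theta(k^2/\log^{3/2}k)$. In Euclidean space we place it, for large $k$, between $k^{1+c}$ and $O(k^2/\log^{3/2}k)$, where $c>0$ is a small absolute constant.

*Key words:* Hierarchical clustering, centroid linkage, average linkage, metric entropy

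## 1 Introduction

*Centroid linkage* builds a hierarchical clustering of points in a normed space. It starts with one cluster per point and, at each step, merges two clusters whose means are closest. The clustering it holds when $k$ clusters remain is its *induced $k$-clustering*.

Take the cost of a clustering to be the largest diameter of its clusters. The *approximation ratio* of centroid linkage in a given space, for a given $k$, is the supremum over data sets of the cost of the induced $k$-clustering divided by that of the optimal $k$-clustering.

Dasgupta and Long [8] proved that every data set has a hierarchy that is within a factor eight of optimal for all $k$. They also examined centroid linkage, under the name average linkage, and gave an example in $\ell_1$ with ratio $\log k$. They asked whether there is a matching upper bound, which would make the heuristic safe for moderate $k$.

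There is reason for doubt. A mean can lie far from every data point, so a few optimal clusters might give rise to many widely separated means. The heuristic would then prefer to make long merges elsewhere. How much damage can this do? We answer this up to a constant factor.

**Theorem 1** *In every normed space, the approximation ratio of centroid linkage is $O(k^2/\log k)$, with an absolute constant. In $\ell_1$ and in $\ell_\infty$ it is $\Theta(k^2/\log k)$.*

The logarithm comes from the number of separated points that fit in a convex hull, and its exponent depends on the norm.

**Theorem 2** *For fixed $2\le p<\infty$, the approximation ratio in $\ell_p$ is $O(k^2/\log^{3/2}k)$. For fixed $2<p<\infty$ it is $\Theta(k^2/\log^{3/2}k)$.*

The example behind Theorem 2 breaks down at $p=2$. A different construction shows that the Euclidean ratio is still superlinear, and so worse than that of single linkage.

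**Theorem 3** *There is an absolute constant $c>0$ such that, for all large $k$, the approximation ratio in $\ell_2$ is at least $k^{1+c}$.*

**Remark** Radius and diameter agree up to a factor of two, so all three theorems also hold for the largest radius. Our examples are finite, but their dimension and size grow rapidly with $k$. They work however ties are broken, so their repeated points can be made distinct by a small perturbation.

## 2 Approximation bounds for linkage heuristics

For single linkage the ratio is $\Theta(k)$ [1,8]. For complete linkage in general metrics, Arutyunova et al. [1] proved a lower bound of $\Omega(k)$, and Dasgupta and Laber [7] an upper bound of $O(k^{1.30})$. For the other common version of average linkage, which uses the mean of all pairwise distances, Laber and Batista [11] gave bounds of $\Omega(k)$ and $O(k^{2.59})$.

Under all these rules, two clusters are never closer than their closest points. Centroid linkage lacks this property. Recent work on it has concentrated on running time [3], and we know of no published improvement on the lower bound of [8].

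We borrow several ideas.

- Lemma 5 uses Maurey's empirical method [5] at many scales, as in work on the entropy of convex hulls [2,6].
- Lemma 7 adapts a diameter recursion from [1,7].
- Lemma 12 combines two devices: keeping many clusters apart while a chain collapses [7], and giving collinear points rapidly growing multiplicities [11].
- Bounded midpoint trees in $\ell_1$ are classical [9]. Lemma 14 adds a gap between siblings and other pairs.
- Forcing progress by orthogonal steps is a strategy from balancing games [10,13].

Throughout, data sets are finite multisets, and the distance from a cluster to anything is measured from its mean. The *length* of a merge is the distance between the two clusters merged. A *subcluster* of $x$ is any cluster of the run contained in $x$, including $x$ and its single points. Logarithms are to base two. We often use the following facts.

1. Just before a merge of length $s$, all clusters are at least $s$ apart.
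2. The new mean lies on the segment between the old ones. It is therefore within $s$ of each, and no further from any convex set than the further of the two.
3. Erasing some current clusters, along with their points and histories, leaves a valid run on the remaining data.

## 3 An upper bound for centroid linkage

Set $\theta=1$ for a general norm, and $\theta=3/2$ for $\ell_p$ with $2\le p<\infty$. In the second case constants may depend on $p$.

### 3.1 Packing a convex hull

**Definition** An *assembly* is a finite full binary tree whose leaves are labeled by points. For a node $v$, let $K_v$ be the convex hull of the leaves below it. Its *length* $L_v$ is zero if $v$ is a leaf, and $L_a+L_b+d(K_a,K_b)$ if $v$ has children $a,b$. We write $K$ and $L$ for the hull and length of the root.

By induction, $\operatorname{diam}K_v\le L_v$.

**Lemma 4** *Let $Y$ be a random point taking finitely many values in $K$. For every integer $n\ge1$ there is $A\subseteq K$ with $|A|\le3n$ and $\mathbf E\,d(Y,\operatorname{conv}A)^2\le(3L/n)^2$.*

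**PROOF.** Put $\rho=L/n$. We may assume $\rho<L$, since otherwise one point suffices. Call the maximal nodes of length at most $\rho$ *blocks*. They partition the leaves. A block is *terminal* if its sibling is also a block. The parents of terminal blocks root disjoint subtrees of length more than $\rho$, so there are at most $2n$ terminal blocks.

Give each other block $v$, with sibling $v^*$, the weight $w_v=L_v+d(K_v,K_{v^*})$. These weights sum to at most $L$. Some point $z_v\in K_{v^*}$ is within $w_v$ of every point of $K_v$.

Define a random walk on the leaves. It starts at a random leaf with conditional mean $Y$. From a leaf in a nonterminal block $v$, it moves to a random leaf below $v^*$ with mean $z_v$. The new block is deeper than $v$, so the walk never repeats a block and ends in a terminal one.

Mark all terminal blocks. Independently of the walk, make $n$ independent draws, each marking at most one further block and choosing $v$ with probability $w_v/L$. Let $A$ contain one point from each marked block. Stop the walk at its first marked block, and let $W$ be the total weight of the blocks visited before that.

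A step from $v$ has conditional mean of norm at most $w_v$, and the stopping point is within $\rho$ of $A$. Hence
$$d(Y,\operatorname{conv}A)\le\rho+\mathbf E[W\mid Y,\text{marks}].$$
For a fixed trajectory, $W>t$ requires that its shortest initial segment of weight more than $t$ be unmarked. This has probability at most $e^{-t/\rho}$. So $\mathbf EW^2\le2\rho^2$, and some choice of marks gives mean squared distance at most $(1+\sqrt2)^2\rho^2$. ∎

**Lemma 5** *There is a constant $C_0$ such that, for every assembly and every $q\ge2$, any subset of $K$ with pairwise distances more than $C_0L/(\log q)^\theta$ has at most $q$ points.*

**PROOF.** Let $Y$ be uniform on a finite subset of $K$. Fix $n=2^t$, and put $J=t$ if $\theta=1$ and $J=2t$ otherwise.

Set $Y_{J+1}=Y$. For $j=J,\ldots,0$, apply Lemma 4 to $Y_{j+1}$ with parameter $2^j$ to get $A_j$. Let $P_j$ be a nearest-point map onto $\operatorname{conv}A_j$. Given $Y_{j+1}$, draw $Y_j\in A_j$ afresh with mean $P_j(Y_{j+1})$. Let $P_{-1}$ be constantly equal to some $a_*\in K$, and put $v_j(a)=a-P_{j-1}(a)$. Telescoping gives
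$$Y=a_*+\sum_{j=0}^{J}\mathbf E[v_j(Y_j)\mid Y]+v_{J+1}(Y),\qquad \mathbf E\|v_j(Y_j)\|^2\le(6L/2^j)^2 .$$

Form $\widehat Y$ by dropping the last term and replacing the $j$th conditional expectation by an average of $m_j$ conditionally independent samples. With $i=|j-t|$, we take $m_j=16^in$ for $j\le t$ and $m_j=2^{-i}n$ for $j>t$.

Suppose a random vector takes values $u_1,\ldots,u_M$ with probabilities $\lambda_a$, and put $S^2=\sum_a\lambda_a\|u_a\|^2$. In any norm, an average of $m$ samples has expected error at most
$$\sum_a\sqrt{\lambda_a/m}\,\|u_a\|\le S\sqrt{M/m}.$$
In $\ell_p$, $2\le p<\infty$, the error is $O(S/\sqrt m)$. This follows from the type 2 inequality, $\mathbf E\|\sum\xi_i\|^2\le C_p\sum\mathbf E\|\xi_i\|^2$ for independent centered vectors [12, Chapter 9].

The $j$th term therefore has expected error $O(2^{-i/2}L/n^\theta)$ in both cases. Summing, and including the dropped term, we get $\mathbf E\|Y-\widehat Y\|\le\Delta$ with $\Delta=O(L/n^\theta)$.

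The logarithm of the number of possible values of the $j$th average is at most
$$\log\binom{m_j+3\cdot2^j}{m_j}=O\big(n(1+i)2^{-i}\big).$$
So $\widehat Y$ takes $2^{O(n)}$ values. By Markov's inequality, at least half the values of $Y$ are within $2\Delta$ of one of these. If the values of $Y$ are more than $4\Delta$ apart, there are thus at most $2^{Cn}$ of them, for a constant $C$.

Take the largest power of two $n$ with $2^{Cn}\le q$. If there is none, then $q$ is bounded and the lemma follows from $\operatorname{diam}K\le L$. ∎

### 3.2 A first bound on merge lengths

Our main task is to prove the following.

**Lemma 6** *Suppose the data can be split into $k\ge2$ cells of diameter at most one. If a run reaches more than $k$ clusters that are pairwise at least $\delta$ apart, then $\delta=O(k/\log^\theta k)$.*

The proof occupies Sections 3.2–3.5. We may assume that $\delta\ge1$ is a power of two. Stop the run at the first moment when all clusters are at least $\delta$ apart, and call these clusters *final*.

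If a cell meets at most one final cluster, erase the cell and that cluster, if there is one. Final clusters still outnumber cells. Repeating this, and renaming the number of cells $k$, we may assume that *every cell meets at least two final clusters*.

At any moment, join two cells if a current cluster meets both. Call the resulting connected classes *components*.

**Lemma 7** *The data in a component of $a$ cells has diameter at most $a^2$. While such a component exists, some two clusters are within $a^2$ of each other.*

**PROOF.** Every component contains at least two clusters, and their distance is at most its diameter. So a merge that joins components of $a$ and $b$ cells has length at most $\min(a,b)^2$, by induction. The new diameter is at most $a^2+b^2+\min(a,b)^2\le(a+b)^2$. ∎

In particular $\delta\le k^2$, so we may assume that $k$ is large. Put $q=\lceil k^{1/20}\rceil$.

### 3.3 Groups and seeds

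Small components may be joined by merges that are long compared with their size, and these losses compound. We therefore group the cells by geometry alone.

Choose a representative point in each cell. A *group* $G$ is a set of cells together with an assembly on their representatives. It has hull $K_G$, length $L_G$, and *resolution*
$$r_G=1+C_0L_G/(\log q)^\theta .$$
Start with one group per cell. While two groups satisfy $d(K_G,K_H)\le1024\min(r_G,r_H)$, unite them by giving their assemblies a common root. At the end, distinct groups satisfy
$$d(K_G,K_H)>1024\min(r_G,r_H).\tag{1}$$

Write $\Lambda_G=L_G+1024$. Each union obeys
$$\Lambda_{G\cup H}\le\Lambda_G+\Lambda_H+\varepsilon\min(\Lambda_G,\Lambda_H),\qquad\varepsilon=O(1/\log k).$$
Let $\gamma=\log(1+\varepsilon)$. Since $a^{1+\gamma}+2^\gamma b^{1+\gamma}\le(a+b)^{1+\gamma}$ for $b\le a$, induction gives $\Lambda_G\le1024|G|^{1+\gamma}$. As $k^\gamma=O(1)$,
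$$L_G=O(|G|),\qquad r_G=O(k/\log^\theta k).\tag{2}$$

A cluster is *pure* if its points come from one group $G$. It then lies within distance one of $K_G$. A *seed* is a cluster formed by merging pure clusters of two different groups. Seeds are disjoint, and every impure cluster contains one.

**Lemma 8** *There are at most $qk$ seeds.*

**PROOF.** Charge each seed to whichever of its two groups, say $G$, has the smaller resolution. By (1), its merge has length more than $1024r_G-2\ge r_G+2$. By Lemma 5, $G$ has at most $q$ pure clusters just before that merge. This number never increases, and it drops with each seed charged to $G$. ∎

**Lemma 9** *One can select at most $2k/q^2$ groups so that every pure cluster is at distance less than $q^8$ from the hull of a selected group, unless $\delta\le q^4$.*

**PROOF.** Suppose $\delta>q^4$. By Lemma 7 there is a first moment at which every component has at least $q^2$ cells, and all merges until then have length at most $q^4$.

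Take a cluster formed by that moment, and repeatedly pass to a child containing the fewest seeds. Within $1+\log(qk)$ steps we reach a pure cluster. So we can assign to our cluster a group whose hull is within $q^4(1+\log(qk))+1$ of it. Assign single points to their own groups.

Make two groups adjacent if their hulls are within $q^5$. The groups assigned to a cluster and to its child are equal or adjacent. Consequently every connected part of this graph holds at least $q^2$ cells.

Select all groups with at least $q^2$ cells. Also select a maximal family of groups at pairwise graph distance more than $2q^2$. The graph balls of radius $q^2$ around the latter are disjoint, and each holds at least $q^2$ cells. So at most $2k/q^2$ groups are selected.

From any group we reach a selected one in at most $2q^2$ steps, through unselected groups. Their hulls have diameter $O(q^2)\le q^5$ by (2). The required distance is thus at most $4q^7+1<q^8$. ∎

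From now on assume $\delta>q^4$. Write $\psi(x)$ for the distance from a cluster $x$ to the nearest selected hull.

### 3.4 Snapshots of the run

For $\sigma=1,2,4,\ldots,\delta$, *snapshot $\sigma$* is the first moment at which all clusters are at least $\sigma$ apart. Its clusters are the *$\sigma$-pieces*. All earlier merges have length less than $\sigma$, and the $\delta$-pieces are the final clusters.

By Lemma 5, each selected hull $K_G$ lies within $r_G$ of a set of at most $q$ points, which we call *sites*. A final cluster is *clean* if, for every $\sigma$, all its $\sigma$-pieces are at least $\sigma/2$ from every site.

A site spoils at most one final cluster per snapshot. So at most $(2k/q)(2\log k+1)\le k/2$ final clusters are unclean, and more than $k/2$ are clean. By Lemma 8 we can fix a clean final cluster $F$ containing fewer than $2q$ seeds. Cleanliness implies:
$$\text{if a $\sigma$-piece of $F$ is closer than $\sigma/4$ to a selected hull $K_G$, then } r_G>\sigma/4.\tag{3}$$

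The next lemma says that clusters which all stay near the hulls can never escape them.

**Lemma 10** *Let $x$ be a subcluster of $F$, and let $\tau\in\{1,2,4,\ldots,\delta\}$. Consider a moment no later than snapshot $\tau$ and no later than the formation of $x$. Suppose each current cluster inside $x$ is closer than $\tau/4$ to a selected hull of resolution more than $\tau/512$. Then $\psi(x)<\tau/4$.*

**PROOF.** Assign such a hull to each of these clusters, and let $\eta<\tau/4$ be the largest of the distances. By (1), distinct assigned hulls are more than $2\tau$ apart. So until snapshot $\tau$, merges inside $x$ only join clusters with the same hull. By convexity each result stays within $\eta$ of that hull.

If $x$ is formed by snapshot $\tau$, as it must be when $\tau=\delta$, we are done. Otherwise, at that snapshot, (3) shows that the assigned hulls have resolution more than $\tau/4$. We can then repeat the argument with $2\tau$ and the same $\eta$. ∎

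Getting far from the hulls therefore requires two subclusters that are already fairly far from them.

**Lemma 11** *Let $\sigma$ be a power of two with $q^8\le\sigma\le\delta/128$. Every subcluster $x$ of $F$ with $\psi(x)\ge32\sigma$ has two disjoint subclusters with $\psi\ge\sigma/4$.*

**PROOF.** Suppose not. Then every subcluster $y$ of $x$ formed by snapshot $\sigma$ has $\psi(y)<2\sigma$. For single points this is Lemma 9. For other $y$, the contrary would give both children $\psi\ge\sigma$.

So $x$ is a union of two or more $\sigma$-pieces. We can name one of them $y$ so that all the others have $\psi<\sigma/4$. By (3), their nearest selected hulls have resolution more than $\sigma/4$. By (1), distinct such hulls are more than $256\sigma$ apart. Until snapshot $16\sigma$, every cluster inside $x$ that does not contain $y$ therefore stays closer than $\sigma/4$ to one of these hulls.

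If $y$ takes part in a merge before snapshot $16\sigma$, then just after that merge every cluster inside $x$ is within $17\sigma$ of one of these hulls.

If it does not, then every $16\sigma$-piece of $x$ is within $2\sigma$ of a selected hull, which has resolution more than $4\sigma$ by (3).

In both cases Lemma 10 applies with $\tau=128\sigma$. It gives $\psi(x)<32\sigma$, a contradiction. ∎

### 3.5 The approximation ratio

**PROOF of Lemma 6.** Suppose that $\delta\ge4\max_Gr_G$ and $\delta\ge4(4q)^7q^8$. By (3), $\psi(F)\ge\delta/4$.

Choose $j$ with $2q\le2^j<4q$, and apply Lemma 11 for $j$ rounds, with $\sigma=\delta/128,\ldots,\delta/128^j$. This yields $2^j$ disjoint subclusters of $F$, each with
$$\psi\ge\frac{\delta}{4\cdot128^j}\ge q^8 .$$
None is pure, by Lemma 9. So $F$ contains at least $2q$ seeds, a contradiction. By (2), we conclude that $\delta=O(k/\log^\theta k+q^{15})=O(k/\log^\theta k)$. ∎

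The upper bounds in Theorems 1 and 2 now follow. If the optimal cost is zero, so is the induced cost. Otherwise scale the optimal cost to one, and use the optimal clusters as cells. By Lemma 6, every merge leading to the induced $k$-clustering has length at most $\delta^*=O(k/\log^\theta k)$. Components are joined at most $k-1$ times, so each has diameter at most $k+(k-1)\delta^*$. Every cluster lies in one component.

## 4 Bad cases for centroid linkage

### 4.1 From separated means to a long cluster

**Lemma 12** *Let $k\ge4$, $m=\lfloor k/2\rfloor$ and $\delta\ge3$. Suppose $X_1,\ldots,X_{k-1}$ are data sets in a finite-dimensional $\ell_p$ space such that*

*(1) every run on a single $X_j$ uses only merges of length less than three;*

*(2) the means of the $X_j$ are pairwise at least $\delta$ apart; and*

*(3) their union can be covered by $m$ sets of diameter at most $D$.*

*Then the approximation ratio in $\ell_p$ is at least $(m-1)\delta/(2D+12)$.*

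**PROOF.** Shift each $X_j$ by three units along a new coordinate of its own. Clusters from different $X_j$ are now at least three apart, and the covering sets have diameter at most $D+6$.

Far away, place $m$ locations on a line, with consecutive gaps $g_j=\frac\delta2(1+\frac jm)$. Repeat points so that the first $j$ locations together hold $k^j$ points.

Once copies have merged, this chain collapses from left to right. To see this, suppose the cluster of the first $j$ locations has its mean less than $\delta/(2m)$ to the left of location $j$. Its distance to the next location is less than $\frac\delta2(1+\frac{j+1}m)$. This is at most $\delta$, and at most every later gap. After that merge, the mean is less than $\delta/k\le\delta/(2m)$ from location $j+1$.

In the whole data set, a pair at distance less than three is available while some $X_j$ is incomplete. After that, a pair at distance less than $\delta$ is available while the chain is incomplete. So the induced $k$-clustering consists of $X_1,\ldots,X_{k-1}$ and the chain, whose diameter is at least $(m-1)\delta/2$. The $m$ covering sets and the $m$ locations give a clustering of cost at most $D+6$. ∎

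We will obtain the $X_j$ from *midpoint trees*. These are finite binary trees of vectors in which each internal node $x$ has children $x+v$ and $x-v$, for some *step* $v$. If the tree has depth $h$, its data set has $2^{h-t}$ copies of each leaf of depth $t$. Every node is then the mean of the data below it.

Two nodes are *incomparable* if neither descends from the other. A *private coordinate* of a node is a new coordinate in which only that node's step is nonzero.

### 4.2 The $\ell_1$ and $\ell_\infty$ norms

First we show that any point of a large simplex can be reached from a star by averaging nearby points.

**Lemma 13** *Let $d\ge3$ and $R\ge1$ be integers, let $0<s\le1/d$, and put $h=\lceil8R^2/s^2\rceil$. Every nonnegative $x\in\mathbf R^d$ with $\|x\|_1\le R$ is the root of a complete midpoint tree of depth $h$ such that, in the $\ell_1$ norm,*

*(1) siblings are less than $3s$ apart, and*

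*(2) every leaf is within two of the set $\{je_i:0\le j\le2R,\ 1\le i\le d\}$, where $j$ is an integer.*

**PROOF.** At a node $y$ with at least two coordinates greater than $s$, take a step of Euclidean length $s$ that is supported on two such coordinates and orthogonal to $y-4R(1,\ldots,1)$. At other nodes take the zero step. All nodes are nonnegative, and siblings are at most $2\sqrt2s$ apart.

A nonzero step of either sign decreases
$$f(y)=\sum_iy_i-\frac{\|y\|_2^2}{8R}$$
by exactly $s^2/(8R)$. Thus $f\le R$ throughout. If a node has $\ell_1$ norm at most $2R$, its child $y$ has norm at most $4R$. Then $f(y)\ge\|y\|_1/2$, so in fact $\|y\|_1\le2R$.

Hence $f\ge0$ throughout, and after $h$ levels no nonzero step remains possible. At a leaf, all coordinates but one are at most $1/d$, and the remaining one is at most $2R$. ∎

Next we force the heuristic to follow the tree. The extra coordinates must have bounded norm, however deep the tree is.

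**Lemma 14** *For every $h$, some finite-dimensional $\ell_1$ space contains a complete midpoint tree of depth $h$ in which all nodes have norm two, siblings are at distance two, and all other incomparable pairs are at distance at least three.*

**PROOF.** Name a node $u$ of depth $t$ by signs $w_1,\ldots,w_t$. Put $w_0=1$, and choose $w_{t+1},\ldots,w_{h+1}$ independently and uniformly. For $0\le i\le h$, let an independent fair coin choose the symbol $S_i$ from the two options
$$(1,\,w_{i+1})\qquad\text{and}\qquad(2,\,w_iw_{i+1}).$$
Represent $u$ by two concatenated probability vectors: the law of $(S_0,S_2,\ldots)$ and the law of $(S_1,S_3,\ldots)$. This vector has norm two and is the average of its children's vectors. Symbols with indices of the same parity are independent.

Let the names of $u$ and $u'$ first differ at position $i$. The possible values of $S_{i-1}$ under $u$ and $u'$ are disjoint. So the parity class of $i-1$ contributes exactly two to their distance.

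If they are siblings, $S_i$ is uniform on its four values under both. The other symbols of its parity also have the same laws under both, so this class contributes nothing.

Otherwise one of them, say $u$, fixes $w_{i+1}$. Under $u$, the symbol $S_i$ is uniform on two values. Under $u'$, it is uniform either on all four values or on a pair that shares exactly one value with the first pair. In both cases the two laws of $S_i$ are at $\ell_1$ distance one. The joint laws are at least that far apart. ∎

**PROOF of Theorem 1 (lower bound).** Let $k$ be large, $d=\lceil8\ln k\rceil$ and $R=\lfloor k/(5d)\rfloor$. A Hamming ball of radius $d/4$ holds at most an $e^{-d/8}$ fraction of $\{0,1\}^d$. So we can greedily choose $k-1$ words at pairwise Hamming distance at least $d/4$. Multiplying by $R/d$ gives points $x_j$ with $\|x_j\|_1\le R$ and
$$\|x_i-x_j\|_1\ge R/4,\qquad\|x_i-x_j\|_2\ge R/(2\sqrt d)\qquad(i\ne j).\tag{4}$$

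For each $x_j$, take the tree of Lemma 13 with $s=1/d$. Append to its nodes the vectors of Lemma 14, and let $X_j$ be the set of leaves.

Siblings are now less than three apart, and other incomparable nodes at least three apart. Any partition of the leaves into two or more subtrees includes a sibling pair. So every run on $X_j$ merges only siblings.

All the leaves are covered by $2Rd+1\le k/2$ balls of radius four. Lemma 12, with $\delta=R/4$ and $D=8$, gives a ratio of $\Omega(k^2/\log k)$.

Finally, $y\mapsto(\langle\xi,y\rangle)_{\xi\in\{\pm1\}^N}$ is a linear isometry from $\ell_1^N$ into $\ell_\infty$, so the example transfers to $\ell_\infty$. ∎

### 4.3 The $\ell_p$ norms for $p>2$

**PROOF of Theorem 2 (lower bound).** Use the same points $x_j$. Map the trees of Lemma 13 into $\ell_p$ by
$$Ty=\big(2^{-d/p}\langle\xi,y\rangle\big)_{\xi\in\{\pm1\}^d}.$$
This satisfies $\|y\|_2\le\|Ty\|_p\le\|y\|_1$.

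Add to each step a component $t=h^{-1/p}$ in a private coordinate. This moves every leaf by exactly one and leaves the roots fixed. The $p$th power of the distance is less than $(2t)^p+(3s)^p$ for siblings, and at least $(2t)^p+t^p$ for other incomparable nodes.

As $s\to0$ with $k$ fixed, $t$ has order $s^{2/p}$. Since $p>2$, we can choose $s$ with $3s<t$. Then only siblings merge, at distance less than $3t\le3$.

By (4), Lemma 12 applies with $\delta=R/(2\sqrt d)$ and $D=6$. The ratio is $\Omega(k^2/\log^{3/2}k)$. ∎

### 4.4 The Euclidean norm

When $p=2$, shrinking the steps no longer helps. Instead we make the heuristic finish one subtree before starting the next, so that far fewer pairs of nodes need to be kept apart.

**Lemma 15** *Suppose a Euclidean midpoint tree has steps of length one, and*

*(a) every node is at least two away from the sibling of each of its ancestors;*

*(b) every leaf is at least two away from every node incomparable with it.*

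*Then, after an arbitrarily small change to the steps, every run on its data set uses only merges of length less than three.*

**PROOF.** List the internal nodes in postorder. Add to the step at $u$ a component $\eta_u$ in a new private coordinate, where the $\eta_u\in[\eta,1.1\eta]$ increase strictly along the list and $\eta>0$ is small. We claim that, once copies have merged, the nodes are formed in this order.

Just before the turn of $u$, every current cluster is a leaf, a child of $u$, or the sibling of a node on the path to $u$. By (a) and (b), any two were originally at least two apart.

After the change, a nonsibling pair has squared distance at least $4+5\eta^2$. The children of a node $w$ have squared distance $4+4\eta_w^2\le4+4.84\eta^2$. So the children of $u$ are the unique closest pair. ∎

We now describe such a tree by a rule that chooses each step from the path leading to it. The rule gradually rounds coordinates to a grid, so that the leaves fall into few small sets. Meanwhile some auxiliary coordinates, which we call *clocks*, keep the path from returning near its past.

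Fix $M=2^{15}$, $g=M+4$ and $C_1=(6\sqrt g+6)^{2g}$. For large $k$, put
$$d=\lceil\log_4k\rceil,\qquad n=\lfloor\tfrac1{10}\log_{C_1}k\rfloor,\qquad a_0=2^n/\sqrt d,\qquad a_i=2^{n-i}\quad(1\le i\le n).$$
There is a block $B_0$ of $d$ coordinates, and there are blocks $B_1,\ldots,B_{2n}$ of $g$ coordinates each. As roots, take $k-1$ points of $\{0,a_0/4,a_0/2,3a_0/4\}^d$ in $B_0$, with all other coordinates zero.

Each path goes through phases $i=0,\ldots,n$. Every phase is followed by a *burst* of four unit steps, each along a private coordinate.

In phase $i$, the *active* coordinates are those of $B_i$ and those left unfrozen by the previous phase. An active coordinate is *frozen* forever as soon as it is within one of a multiple of $a_i$. The phase lasts as long as more than $M+1$ active coordinates are unfrozen.

Count time $t$ from zero at the start of the phase. The step taken at time $t$ is the sum of the following components.

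- **Clock $j$, for $1\le j\le n$.** This component lies in $B_{i+j}$ and has length $4^{-j}$. Let $z_t$ be the position in that block, and put $W_j=16^jM$. The component is orthogonal to its last $M$ predecessors in the phase, to $z_t$, and to $z_t-z_{t_0}$ for the two latest multiples $t_0\in[0,t]$ of $W_j$.
- **The main component.** This is supported on the unfrozen active coordinates. It is orthogonal to its last $M$ predecessors in the phase and to the sum of all its predecessors in the phase. Its length makes the whole step a unit vector, so its squared length is at least $14/15$.

Constraints that refer to times before the phase are omitted. Each component has fewer linear constraints than available dimensions, so it can be chosen.

**Lemma 16** *Phase $i$ has at most $3g4^{n-i}$ steps. The clock steps in block $B_b$ sum to a vector of squared norm at most $g4^{n-b}$.*

**PROOF.** An unfrozen active coordinate cannot cross a multiple of $a_i$, so its net movement in the phase is at most $a_i$. By orthogonality, the squared displacement of the active coordinates after $t$ steps is at least $14t/15$. There are $d$ active coordinates in phase zero and at most $2g$ in later phases. This proves the first claim.

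Each clock step is orthogonal to the current position in its block. So the squared norm is at most $\sum_{j\ge1}3g4^{n-b+j}16^{-j}=g4^{n-b}$. ∎

**Lemma 17** *These trees satisfy conditions (a) and (b) of Lemma 15.*

**PROOF.** Nodes on opposite sides of a burst step differ by two in its private coordinate. A node that has completed a burst is at least two away from every node not descending from the start of that burst, because of the four private coordinates. Every path ends with a burst, so these facts give (b).

For (a), consider a node $x_t$, an ancestor $x_{t'}$ reached by the signed step $v$, and its sibling $y=x_{t'}-2v$. The same facts settle the cases where $v$ is a burst step, or where a full burst lies between $x_{t'}$ and $x_t$. Steps of the burst that follows the phase of $v$ only increase the distance from $y$. So we may assume both nodes belong to one phase, and count time from its start.

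If $t-t'\le M$, all the intervening steps are orthogonal to $v$. Hence $\langle x_t-y,v\rangle=2$, which suffices.

Otherwise $W_j/16<t-t'\le W_j$ for some $1\le j\le n$, because the phase has at most $3g4^n\le W_n$ steps. Let $t_0$ be the latest multiple of $W_j$ not exceeding $t'$. Since $t<t_0+2W_j$, clock $j$ moves orthogonally to its displacement from $z_{t_0}$ up to time $t$. Its distance from $z_{t_0}$ at any time $\tau\in[t_0,t]$ is therefore $4^{-j}\sqrt{\tau-t_0}$. Thus
$$\|x_t-x_{t'}\|\ge4^{-j}\big(\sqrt{t-t_0}-\sqrt{t'-t_0}\big)\ge4^{-j}\frac{W_j/16}{2\sqrt{2W_j}}=\frac{\sqrt M}{32\sqrt2}=4,$$
and $\|x_t-y\|\ge2$. ∎

**PROOF of Theorem 3.** It remains to cover the leaves. Give each leaf a *record* listing, for every phase $i$ and every active coordinate,

- the grid interval $[ja_i,(j+1)a_i)$ in which the coordinate starts, and
- whether it freezes at the left end, freezes at the right end, or stays unfrozen.

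Phase zero has at most $3^d$ possible entries over all the trees, since every root coordinate lies in $[0,a_0)$.

In a later phase, the earlier entries determine which coordinates are active. An inherited coordinate lies in a known interval of length at most $2a_i$. A coordinate of $B_i$ has absolute value at most $\sqrt g\,a_i$, by Lemma 16. Either way there are at most $2\sqrt g+2$ possible grid intervals, so the phase has at most $C_1$ possible entries. For large $k$, the number of records is at most
$$3^dC_1^n\le3k^{0.8}k^{0.1}\le\lfloor k/2\rfloor .$$

Since $a_n=1$, all coordinates of $B_0,\ldots,B_n$ end up frozen. Leaves with the same record differ by at most two in each of these $d+ng$ coordinates. The later blocks have total norm $O(1)$ by Lemma 16, and the bursts contribute squared norm $4(n+1)$. So the leaves with a given record have diameter $O(\sqrt{\log k})$.

Apply Lemma 15 to each tree, and then Lemma 12 with $\delta=a_0/4$. The ratio is $\Omega(k2^n/\log k)$. Since $2^n$ grows as a fixed positive power of $k$, the theorem follows. ∎

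## 5 Practical issues and open questions

### 5.1 The Euclidean exponent

We have not determined the order of the ratio in $\ell_2$, and the constant $c$ in Theorem 3 is very small. Is the ratio $k^{2-o(1)}$ there too, or does the exponent drop at $p=2$?

### 5.2 The size of the data

Our examples have at least exponentially many points. For the tight bounds this is unavoidable. When a cluster grows from $a$ to $b$ points in a merge of length at most $\delta^*$, its mean moves by at most $\delta^*(b-a)/b\le\delta^*\ln(b/a)$. On $N$ points, Lemma 6 therefore gives a ratio of $O(k\log N/\log^\theta k)$. Is this tight when $N$ is polynomial in $k$? And how does the ratio depend on the dimension?

### 5.3 Alternatives

Where a worst-case guarantee matters, the factor-eight algorithms of [4,8] remain available. In $\ell_1$, Theorem 1 shows that even single linkage and complete linkage have polynomially better worst-case ratios than centroid linkage. Is there a natural assumption on the data under which centroid linkage has a logarithmic ratio?
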